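# The Sample Complexity of Stochastic Power Control in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A stochastic power control (PC) algorithm must find the minimum transmit powers from noisy received samples. This paper asks how many symbols that takes. We consider $K$ users with fixed mean channel gains, sub-Gaussian received signals, and power ranges of ratio at most $e^R$. The interference of each user is a known monotone, homogeneous function of $B$ unknown received covariance matrices of dimension $d$. The model covers matched filters, blind minimum mean-squared error (MMSE) receivers, base station assignment, and limited diversity.

We give a distributed algorithm that uses one sample and one feedback bit per power update and lets the transmitted powers fluctuate by a fixed fraction about their nominal values. At any fixed confidence level, it brings every user within relative error $\epsilon$ of its requirement, or to the appropriate power limit, in $O(R\epsilon^{-2}(d+\ln(KBR/\epsilon)))$ symbols. The bound does not depend on the gains or the load.

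For small $\epsilon$, large $R$, $K$ at least a fixed power of $R/\epsilon$, $B\le K$, and $d\le\ln K$, we prove that the minimax number of symbols over this class is $\Theta(R\epsilon^{-2}\ln K)$, even for centralized algorithms. If only unbiased, exponentially distributed estimates of the interference function are observed, it is $\Theta(R\epsilon^{-3}\ln K)$. The networks used for the lower bounds combine minima and maxima of received powers.

**Index Terms**—Distributed algorithms, minimax lower bounds, sample complexity, standard interference functions, stochastic power control.

## I. INTRODUCTION

A wireless network saves energy and limits interference by giving each user just enough power to reach its signal-to-interference ratio (SIR) target. Distributed algorithms for this task, such as the one in [1], were unified by Yates [2]. He wrote the requirements as $\boldsymbol p\ge \boldsymbol I(\boldsymbol p)$ and showed that iterating a *standard* interference function $\boldsymbol I$ finds the smallest feasible power vector whenever one exists. Geometric rates are known under additional contraction assumptions [3], but they deteriorate as the network approaches full load.

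A receiver does not know $\boldsymbol I(\boldsymbol p)$ and has to estimate it. Stochastic PC was introduced for matched filters in [4] and developed for other receivers in [5], [6]. Luo, Ulukus, and Ephremides [7] then proposed a general framework, in which a stochastic approximation is driven by an estimate of $\boldsymbol I(\boldsymbol p)$ that is either unbiased (standard) or of controlled bias (quasi-standard). Bias arises when the receiver is optimized along with the powers, because the interference is then a nonlinear function of what is measured. To make the bias vanish, the algorithms analyzed in [7] hold the powers fixed for longer and longer periods. Parallel versions that do not wait were also proposed there, and were supported by simulation. Two questions remain. Can one dispense with the waiting for all these receivers? And how many symbols does PC need in a large, heavily loaded network?

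Recent work on noisy fixed-point problems bears on the second question, since a standard interference function is nonexpansive in the maximum norm when powers are expressed in decibels. For nonexpansive maps, Bravo and Contreras [8] reach residual $\epsilon$ with $\tilde O(\epsilon^{-5})$ noisy evaluations. In the maximum norm, Diakonikolas, Guzmán, and Martínez-Rubio [9] improve this to $\tilde O(\epsilon^{-3})$ and prove an $\Omega(\epsilon^{-3})$ lower bound in high dimension. Lee [10] removes the logarithms in $1/\epsilon$. Rates of order $\epsilon^{-2}$ are known when the same random sample can be evaluated at two points [11], [12]. A radio network does not offer this, since each symbol is sent at only one power vector. One could also sound the users one at a time and solve the problem centrally, but the time would grow linearly with $K$.

In this paper, we show that a distributed algorithm attains the rate $\epsilon^{-2}$ with only logarithmic dependence on $K$. We use the fact that the received *covariance* is affine in the powers even when the interference is not. Each user keeps a slowly moving nominal power and transmits an exaggerated version of each change in it. The running average at every receiver is then centered exactly on the covariance at the *current* nominal powers, although no receiver knows the powers or gains of the other users. For fixed mean gains, sub-Gaussian signals, and bounded power ranges, Theorem 1 gives a finite-time guarantee that covers all four receiver structures of [7]. It needs no smoothness, contraction, or feasibility assumption. A staged version converges with probability one.

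Theorem 2 gives two lower bounds for sufficiently large networks. The first shows that, when the number of branches is at most $K$ and their dimension is at most $\ln K$, our algorithm is optimal in $\epsilon$, $R$, and $K$ simultaneously, up to an absolute constant. The second exhibits networks, with a standard stochastic interference function in the sense of [7], on which every algorithm that sees only this function is slower than ours by a factor of order $1/\epsilon$. The exponent three itself is known for general nonexpansive maps [9]. Here it occurs on networks that can be controlled at rate $\epsilon^{-2}$ from their received samples. Both are worst-case statements about the whole class, and we do not claim them for each particular receiver.

The ingredients of the algorithm have a history. Fixed-step up/down PC was analyzed in [13], [14], and with bounded measurement errors in [15]. Lemma 1 rests on the active link protection argument of [16], extended to standard functions in [2], [17]: a user who raises its power at the largest rate in the network cannot lose SIR. Sampling at an extrapolated point to cancel the lag of an average appears in stochastic optimization [18], [19], and is combined with normalized steps in [20]. Chains of hidden stages are a familiar device for lower bounds [21], [22].

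Section II defines the model and the algorithm. Section III states the upper and lower bounds, Section IV applies the algorithm to code-division multiple-access (CDMA) systems, and Section V concludes. The longer proofs are in the Appendices.

## II. COVARIANCE-STANDARD NETWORKS AND THE EXTRAPOLATED PC ALGORITHM

Inequalities between vectors are componentwise, and $\preceq$ is the semidefinite order. We first recall the definition of [2].

*Definition 1:* An interference function $\boldsymbol I$ on $\mathbb R_+^K$ is standard if it has the following properties.

- Positivity. $\boldsymbol I(\boldsymbol p)>\boldsymbol 0$.
- Monotonicity. $\boldsymbol I(\boldsymbol p)\ge\boldsymbol I(\boldsymbol p')$ whenever $\boldsymbol p\ge\boldsymbol p'$.
- Scalability. $\boldsymbol I(\lambda\boldsymbol p)<\lambda\boldsymbol I(\boldsymbol p)$ whenever $\lambda>1$.

User $i$ is received on $B$ branches, for example at $B$ base stations. Let $\mathcal F_n$ be the history before symbol $n$. During that symbol the users transmit with $\mathcal F_n$-measurable powers $\boldsymbol q(n)\ge\boldsymbol 0$, and branch $b$ of user $i$ observes $\boldsymbol z_{ib}(n)\in\mathbb R^d$.

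*Definition 2:* A network is covariance-standard if the following conditions hold.

- Mean condition. $E[\boldsymbol z_{ib}(n)\boldsymbol z_{ib}(n)^T\mid\mathcal F_n]=A_{ib}(\boldsymbol q(n))$, where
$$A_{ib}(\boldsymbol q)=G_{ib0}+\sum_{j=1}^Kq_jG_{ibj},\qquad G_{ib0}\succ0,\quad G_{ibj}\succeq0. \tag{1}$$
- Tail condition. For every $\boldsymbol c\ne\boldsymbol 0$,
$$E\left[\exp\left(\frac{(\boldsymbol c^T\boldsymbol z_{ib}(n))^2}{4\,\boldsymbol c^TA_{ib}(\boldsymbol q(n))\boldsymbol c}\right)\,\middle|\,\mathcal F_n\right]\le2. \tag{2}$$
- Receiver condition. The interference function is
$$I_i(\boldsymbol p)=\Phi_i(A_{i1}(\boldsymbol p),\dots,A_{iB}(\boldsymbol p)), \tag{3}$$
where, on positive definite arguments, $\Phi_i$ is positive, nondecreasing in each argument, and jointly homogeneous of degree one.

The receiver of user $i$ knows $\Phi_i$. The matrices $G_{ibj}$ are unknown, and the branches need not be independent. We set $\Phi_i=0$ if an argument is singular.

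For $\lambda>1$ we have $\lambda A_{ib}(\boldsymbol p)-A_{ib}(\lambda\boldsymbol p)=(\lambda-1)G_{ib0}\succ0$. Hence $A_{ib}(\lambda\boldsymbol p)\preceq\lambda'A_{ib}(\boldsymbol p)$ for some $\lambda'<\lambda$, and (3) is standard.

The powers are to be chosen in $\mathcal P=\prod_i[p_i^{\min},p_i^{\max}]$, where $p_i^{\min}>0$, $p_i^{\max}/p_i^{\min}\le e^R$, and $R\ge1$. A range of 80 dB corresponds to $R\approx18$. Let $\Pi$ denote componentwise clipping to $\mathcal P$.

*Definition 3:* A vector $\boldsymbol p\in\mathcal P$ is $\epsilon$-optimal if
$$\Pi(e^{-\epsilon}\boldsymbol I(\boldsymbol p))\le\boldsymbol p\le\Pi(e^{\epsilon}\boldsymbol I(\boldsymbol p)). \tag{4}$$

Equivalently, the residual $r_i=\ln(I_i(\boldsymbol p)/p_i)$ satisfies $r_i\le\epsilon$ unless $p_i=p_i^{\max}$, and $r_i\ge-\epsilon$ unless $p_i=p_i^{\min}$.

The function $\Pi(e^t\boldsymbol I)$ is standard and bounded. By [2], it has a unique fixed point $\boldsymbol p^*(t)$, to which its iterates converge. Iterating the two inequalities in (4) gives
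$$\boldsymbol p^*(-\epsilon)\le\boldsymbol p\le\boldsymbol p^*(\epsilon).$$
Thus an $\epsilon$-optimal vector lies between the optimal powers for slightly lower and slightly higher requirements. We write $\boldsymbol p^*=\boldsymbol p^*(0)$. It is the minimum power vector of [2], [7] whenever that vector lies in $\mathcal P$.

The algorithm has two parameters, an integer window $W\ge1$ and a fluctuation level $\kappa\in(0,1/2]$.

**Extrapolated up/down PC:**

1. Choose any $\boldsymbol p(0)\in\mathcal P$ and transmit with these powers for $W$ symbols. On each branch, let $\hat A_{ib}(0)$ be the average of $\boldsymbol z_{ib}\boldsymbol z_{ib}^T$ over these symbols. Set $n=0$.
2. Receiver $i$ sends $u_i(n)=+1$ if $\Phi_i(\hat A_{i1}(n),\dots,\hat A_{iB}(n))>p_i(n)$, and $u_i(n)=-1$ otherwise.
3. User $i$ and its receiver update the nominal power by
$$p_i(n+1)=\Pi_i\big((1+\kappa u_i(n)/W)\,p_i(n)\big). \tag{5}$$
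4. User $i$ transmits one symbol with power
$$q_i(n)=p_i(n)+W\big(p_i(n+1)-p_i(n)\big). \tag{6}$$
5. Each branch updates
$$\hat A_{ib}(n+1)=\Big(1-\frac1W\Big)\hat A_{ib}(n)+\frac1W\boldsymbol z_{ib}(n)\boldsymbol z_{ib}(n)^T. \tag{7}$$
6. Increase $n$ by one and return to step 2. $\square$

By (5) and (6), $(1-\kappa)\boldsymbol p(n)\le\boldsymbol q(n)\le(1+\kappa)\boldsymbol p(n)$. The transmitters need this much headroom outside $\mathcal P$. The finite-time guarantee concerns the nominal powers, which the users adopt when the run ends.

## III. CONVERGENCE TIME OF STOCHASTIC PC ALGORITHMS

We first analyze the up/down rule deterministically, then bound the estimation error, and finally turn to lower bounds. No attempt is made to optimize absolute constants.

### A. Up/Down Control With Imperfect Commands

The next lemma says that errors made near the decision threshold do not accumulate.

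*Lemma 1:* Let $\boldsymbol I$ be standard, $0<\eta\le1/2$, $\rho\ge0$, and $\boldsymbol p(0)\in\mathcal P$. Let $p_i(n+1)=\Pi_i((1+\eta u_i(n))p_i(n))$ with $u_i(n)\in\{\pm1\}$. Suppose that, for all $i$ and all $n<N$, the command $u_i(n)$ is the sign of the residual $r_i(n)$ whenever $|r_i(n)|>\rho$.

- If $N\ge2R/\eta$, then $\boldsymbol p(N)$ is $(\rho+3\eta)$-optimal.
- If $\boldsymbol p(0)$ is $\epsilon_0$-optimal, then $\boldsymbol p(n)$ is $\max(\epsilon_0,\rho+3\eta)$-optimal for all $n\le N$.

Appendix A contains the proof.

### B. Finite-Time and Probability One Convergence

Fix a branch and drop its indices. Since $A$ is affine, (6) implies
$$A(\boldsymbol p(n+1))=\Big(1-\frac1W\Big)A(\boldsymbol p(n))+\frac1WA(\boldsymbol q(n)).$$
Subtracting this from (7) shows that the error $\mathcal E(n)=\hat A(n)-A(\boldsymbol p(n))$ obeys
$$\mathcal E(n+1)=\Big(1-\frac1W\Big)\mathcal E(n)+\frac1W\big(\boldsymbol z(n)\boldsymbol z(n)^T-A(\boldsymbol q(n))\big). \tag{8}$$
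The driving term is a martingale difference. There is no lag term, even though the nominal powers can change by a constant factor within one window.

*Lemma 2:* There is an absolute constant $C_0$ such that, in any covariance-standard network, for each branch, each $n\ge0$, and each $x\ge0$ with $d+x\le W$,
$$\big\|A(\boldsymbol p(n))^{-1/2}\mathcal E(n)A(\boldsymbol p(n))^{-1/2}\big\|\le C_0\sqrt{(d+x)/W}$$
with probability at least $1-e^{-x}$. The norm is the operator norm.

This is proved in Appendix B. The two lemmas give the upper bound.

*Theorem 1:* There is an absolute constant $C_1$ with the following property. Let $\epsilon,\delta,\kappa\in(0,1/2]$, and put
$$W=\left\lceil\frac{C_1}{\epsilon^2}\Big(d+\ln\frac{KBR}{\kappa\epsilon\delta}\Big)\right\rceil,\qquad N=\left\lceil\frac{2RW}{\kappa}\right\rceil. \tag{9}$$
In every covariance-standard network, and from every $\boldsymbol p(0)\in\mathcal P$, the following hold together with probability at least $1-\delta$.

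- The vector $\boldsymbol p(N)$, obtained after $W+N$ symbols, is $\epsilon$-optimal.
- On all branches and for all $n\le N$,
$$(1-\epsilon/4)A_{ib}(\boldsymbol p(n))\preceq\hat A_{ib}(n)\preceq(1+\epsilon/4)A_{ib}(\boldsymbol p(n)). \tag{10}$$
- If $\boldsymbol p(0)$ is $\epsilon_0$-optimal, then $\boldsymbol p(n)$ is $\max(\epsilon_0,\epsilon)$-optimal for all $n\le N$.

*Proof:* Put $S=d+\ln(KBR/(\kappa\epsilon\delta))$ and $x=\ln(KB(N+1)/\delta)$. From $N+1\le3RW/\kappa$ and $W\le2C_1S/\epsilon^2$ we obtain
$$d+x\le(3+\ln(6C_1))S.$$
For large $C_1$, therefore, $d+x\le W$ and $C_0\sqrt{(d+x)/W}\le\epsilon/4$. Lemma 2 and a union bound over branches and times give (10) with probability at least $1-\delta$.

On this event, the receiver condition places $\Phi_i(\hat A_{i1}(n),\dots,\hat A_{iB}(n))/I_i(\boldsymbol p(n))$ in $[1-\epsilon/4,1+\epsilon/4]\subset[e^{-\epsilon/2},e^{\epsilon/2}]$. So Lemma 1 applies with $\rho=\epsilon/2$ and $\eta=\kappa/W\le\epsilon/6$. $\square$

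The fluctuations can be made to vanish, and the target accuracy need not be fixed in advance.

*Corollary 1:* In a covariance-standard network, run the algorithm in stages $j=2,3,\dots$. In stage $j$ use (9) with $\epsilon=\delta=2^{-j}$ and $\kappa=1/j$, starting from the current nominal powers. With probability one, both the nominal and the transmitted powers converge to $\boldsymbol p^*$, and for all large $n$ the nominal vector after $n$ symbols is $O(n^{-1/2}\ln n)$-optimal. The implied constant depends only on $K,B,d,R$.

*Proof:* By the Borel–Cantelli lemma, the conclusions of Theorem 1 hold in all but finitely many stages. For large $j$, all nominal vectors of stage $j$ are then $2^{1-j}$-optimal. The number of symbols elapsed at any time in that stage is of order $j^24^j$, which gives the rate. Since $\boldsymbol I$ is continuous on the compact set $\mathcal P$, every limit point is $0$-optimal and hence equals $\boldsymbol p^*$. The transmitted powers have the same limit because $\kappa\to0$. $\square$

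### C. Lower Bounds

For the converse we allow any centralized, randomized algorithm. It knows $\mathcal P$ and all the $\Phi_i$, chooses arbitrary nonnegative powers $\boldsymbol q(n)$ from past observations, and outputs a vector after $N$ symbols. We distinguish two kinds of observation.

- Sample access. The algorithm sees all $\boldsymbol z_{ib}(n)$.
- Interference access. The algorithm sees only
$$\tilde I_i(n)=I_i(\boldsymbol q(n))\,\xi_i(n),\qquad i=1,\dots,K, \tag{11}$$
where the $\xi_i(n)$ are independent exponential variables of mean one.

Call a covariance-standard network a *Rayleigh network* if it has the following form. The dimension is $d=2$. Given the past, the samples are independent centered Gaussian vectors, and all $G_{ibj}$ are multiples of the identity. Each $\Phi_i$ is built from minima and maxima of the mean received powers $\operatorname{tr}A_{ib}$. Such samples arise with constant-modulus symbols under independent fast Rayleigh fading.

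In a Rayleigh network $\boldsymbol I$ is Lipschitz, and (11) is unbiased with total variance $\|\boldsymbol I(\boldsymbol q)\|^2=O(1+\|\boldsymbol q\|^2)$. Hence (11) is a standard stochastic interference function in the sense of [7, Definition 2].

*Theorem 2:* There are absolute constants $c,C_2>0$ such that the following holds for $\epsilon\le1/100$, $R\ge24$, and $\mathcal P=[e^{-R/2},e^{R/2}]^K$. In each case below there is a finite family of Rayleigh networks with $K$ users and $B\le K$, differing only in their cross gains. Any algorithm that outputs an $\epsilon$-optimal vector with probability at least $4/5$ on every member satisfies the stated bound.

a) If $K\ge R^{C_2}$ and the algorithm has sample access, then $N\ge cR\epsilon^{-2}\ln K$.

b) If $K\ge(R/\epsilon)^{C_2}$ and the algorithm has interference access, then $N\ge cR\epsilon^{-3}\ln K$.

The proof occupies Appendices C and D. Its idea is as follows. A feedback loop with gain $1\pm\Theta(\epsilon)$ drives a user to the top or bottom of an interval, and so stores a sign that is hard to measure. The product of many such signs takes order $\epsilon^{-2}\ln K$ symbols to learn. We arrange the loops in layers, so that the products in the preceding layers select which gains matter in the next one. The layers must then be learned essentially in order. Each layer uses a constant amount of the logarithmic power range under sample access, but only $O(\epsilon)$ under interference access.

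Part b) applies in particular to the standard stochastic PC algorithm of [7] driven by (11), with any step sizes and any averaging.

*Theorem 3:* Let $\epsilon\le1/100$, $R\ge24$, and $K\ge(R/\epsilon)^{C_2}$. Consider all covariance-standard networks with $K$ users, $B\le K$, $d\le\ln K$, and power ranges of ratio at most $e^R$. The least number of symbols with which an algorithm can find an $\epsilon$-optimal vector with probability $4/5$ in every such network is
$$\Theta\Big(\frac{R\ln K}{\epsilon^2}\Big)\ \text{ with sample access},\qquad\Theta\Big(\frac{R\ln K}{\epsilon^3}\Big)\ \text{ with interference access}.$$
The implied constants are absolute. Extrapolated up/down PC with $\kappa=1/2$ attains the first bound.

*Proof:* The lower bounds follow from Theorem 2, and the first upper bound from Theorem 1. For the second, use Lemma 1 with $\rho=\epsilon/2$, $\eta=\epsilon/6$, and $\lceil12R/\epsilon\rceil$ updates. Hold each power vector for $O(\epsilon^{-2}\ln(KR/\epsilon))$ symbols, and compare $p_i$ with the average of (11). By the Chernoff and union bounds, all these averages are within a factor $e^{\epsilon/2}$ of their means with probability at least $4/5$. $\square$

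## IV. EXAMPLES OF COVARIANCE-STANDARD NETWORKS

We now check that Theorem 1 covers the receivers considered in [7].

### A. System Model

In a synchronous CDMA uplink with spreading factor $d$, the $b$th base station associated with user $i$ receives
$$\boldsymbol z_{ib}=\sum_j\sqrt{q_jh_{ibj}}\;a_j\boldsymbol s_j+\boldsymbol v_{ib}.$$
Here the signatures $\boldsymbol s_j$ have unit norm, the data symbols $a_j$ are independent uniform signs, and $\boldsymbol v_{ib}$ is independent white Gaussian noise of positive variance. Symbols and noise are drawn afresh in each interval.

The mean condition holds with $G_{ibj}=h_{ibj}\boldsymbol s_j\boldsymbol s_j^T$. The variable $X=\boldsymbol c^T\boldsymbol z_{ib}$ satisfies $Ee^{\lambda X}\le e^{\lambda^2EX^2/2}$. Averaging this over a centered Gaussian $\lambda$ of variance $1/(2EX^2)$ bounds the left side of (2) by $\sqrt2$.

As in [7], receiver $i$ knows its own signature, its own gains $h_{ibi}>0$, and its target $\gamma_i$.

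### B. Matched Filter and Blind MMSE Receivers

Define the normalized output energy on branch $b$ by
$$y_b=\frac{\boldsymbol s_i^TA_{ib}\boldsymbol s_i}{h_{ibi}}\qquad\text{or}\qquad y_b=\frac1{h_{ibi}}\min_{\boldsymbol c^T\boldsymbol s_i=1}\boldsymbol c^TA_{ib}\boldsymbol c$$
for the matched filter and the blind MMSE filter [23], respectively. Both are monotone and homogeneous in $A_{ib}$, and the SIR on the branch is $p_i/(y_b-p_i)$. With one assigned base station, take
$$\Phi_i=\frac{\gamma_i}{1+\gamma_i}\,y_1.$$
Then $p_i\ge I_i(\boldsymbol p)$ exactly when the SIR is at least $\gamma_i$. This function includes the user's own signal, unlike the one in [7], but it has the same feasible set and the same fixed point. For matched filters one can keep only the scalar filter output, so that $d=1$ in (9).

### C. Base Station Assignment and Limited Diversity

For minimum power base station assignment, take
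$$\Phi_i=\frac{\gamma_i}{1+\gamma_i}\min_by_b.$$
In the limited diversity model of [2], [7], the branch SIRs add. Let $\Phi_i$ be the unique root $x\in(0,\min_by_b)$ of
$$\sum_b\frac{x}{y_b-x}=\gamma_i.$$
The root increases with each $y_b$ and is homogeneous of degree one. Either construction can be combined with either filter.

### D. Accuracy of the SIRs and the Receivers

In each example, fix the $y_b$ and let $S(x)$ be the maximum or the sum, as appropriate, of $x/(y_b-x)$. Then $S(p_i)=\mathrm{SIR}_i$, $S(I_i(\boldsymbol p))=\gamma_i$, and $0\le xS'/S\le1+S$. Hence $\ln(1+1/S)$ is $1$-Lipschitz in $\ln x$. At an $\epsilon$-optimal vector, every user who is not at a power limit therefore has
$$|\gamma_i/\mathrm{SIR}_i-1|\le(1+\gamma_i)(e^\epsilon-1).$$
By (10), the filter and base station selected from $\hat A_{ib}(N)$ give a true normalized output energy within a factor $(1+\epsilon/4)/(1-\epsilon/4)\le e^\epsilon$ of the best one. These receiver parameters are thus learned from the same symbols as the powers.

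## V. CONCLUSION

In a covariance-standard network, power updates need not wait for the receivers. A distributed one-bit rule with extrapolated transmit powers has a convergence time that is independent of the gains and the load. In the regime of Theorem 3, no centralized algorithm improves on its worst-case time by more than a constant, while restricting the observations to the interference estimates (11) costs a factor of order $1/\epsilon$.

The lower bounds use nonconcave interference functions, and the exact complexity for concave ones remains open. So does the best dependence on the spreading factor for MMSE receivers.

## APPENDIX A
## PROOF OF LEMMA 1

We have $(1-\eta)\boldsymbol p(n)\le\boldsymbol p(n+1)\le(1+\eta)\boldsymbol p(n)$. Monotonicity and scalability give
$$(1-\eta)\boldsymbol I(\boldsymbol p(n))\le\boldsymbol I(\boldsymbol p(n+1))\le(1+\eta)\boldsymbol I(\boldsymbol p(n)). \tag{12}$$
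Hence $|r_i(n+1)-r_i(n)|\le\ln\frac{1+\eta}{1-\eta}\le3\eta$.

Suppose that $r_i(n)>\rho+3\eta$ and $p_i(n)<p_i^{\max}$ for some $1\le n\le N$. Then $r_i(n-1)>\rho$, so $u_i(n-1)=+1$. The step was not clipped, so $p_i(n)=(1+\eta)p_i(n-1)$, and (12) gives $r_i(n-1)\ge r_i(n)$. Both suppositions therefore hold at time $n-1$. By backward induction,
$$p_i(n)=(1+\eta)^np_i(0),\qquad r_i(0)\ge r_i(n),\qquad p_i(0)<p_i^{\max}.$$
The first relation forces $n<R/\ln(1+\eta)\le2R/\eta$. The other two force $r_i(n)\le\epsilon_0$ if $\boldsymbol p(0)$ is $\epsilon_0$-optimal.

If instead $r_i(n)<-\rho-3\eta$ and $p_i(n)>p_i^{\min}$, the same argument gives $p_i(n)=(1-\eta)^np_i(0)$, $r_i(0)\le r_i(n)$, and $p_i(0)>p_i^{\min}$. Thus $n<R/\eta$, and $r_i(n)\ge-\epsilon_0$ if $\boldsymbol p(0)$ is $\epsilon_0$-optimal. Both assertions follow. $\square$

## APPENDIX B
## PROOF OF LEMMA 2

Number the initial symbols $-W,\dots,-1$, and put $\boldsymbol p(t)=\boldsymbol q(t)=\boldsymbol p(0)$ for $t<0$. Let $D(t)=\boldsymbol z(t)\boldsymbol z(t)^T-A(\boldsymbol q(t))$. By (8),
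$$\mathcal E(n)=\sum_{t=-W}^{n-1}w_tD(t),\qquad w_t=\frac1W\Big(1-\frac1W\Big)^{\min(n,\,n-1-t)}.$$

The normalizing matrix $A(\boldsymbol p(n))$ depends on all the samples, so we split the sum into blocks and normalize each one at its beginning. For $j\ge0$, let
$$\mathcal T_j=\{t\ge-W:\ jW\le n-1-t<(j+1)W\}.$$
For a nonempty block, let $t_j$ be its earliest time and put $A_j=A(\boldsymbol p(t_j))$. For $t\in\mathcal T_j$,
$$w_t\le e^{1-j}/W,\qquad A(\boldsymbol q(t))\preceq3A_j,\qquad A_j\preceq2^{j+1}A(\boldsymbol p(n)). \tag{13}$$
The second bound uses $(1+\kappa)(1+\kappa/W)^W\le3$. The third uses $n-t_j\le(j+1)W$ and $(1-\kappa/W)^W\ge1/2$.

Fix a unit vector $\boldsymbol v$, and let $X_t=\boldsymbol v^TA_j^{-1/2}D(t)A_j^{-1/2}\boldsymbol v$ for $t\in\mathcal T_j$. Since $A_j$ is known at time $t_j$, these are martingale differences. By (2) and (13),
$$E[e^{|X_t|/12}\mid\mathcal F_t]\le2e^{1/4}\le3.$$
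So the $k$th conditional absolute moment of $X_t$ is at most $3\cdot12^kk!$. Expanding the exponential gives
$$E[e^{\lambda X_t}\mid\mathcal F_t]\le e^{864\lambda^2}\qquad\text{for }|\lambda|\le1/24.$$
The Chernoff bound now yields, for an absolute constant $C$ and all $y>0$,
$$P\left(\Big|\sum_{t\in\mathcal T_j}w_tX_t\Big|>Ce^{-j}\Big(\sqrt{\frac yW}+\frac yW\Big)\right)\le2e^{-y}. \tag{14}$$

The unit sphere has a $1/4$-net with at most $9^d$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net [24, Ch. 4]. Apply (14) on the net with $y_j=3d+x+j+2$. The total failure probability is at most $\sum_j2\cdot9^de^{-y_j}\le e^{-x}$. Outside the failure event, (13) gives
$$\pm\mathcal E(n)\preceq4C\sum_{j\ge0}\Big(\frac2e\Big)^j\Big(\sqrt{\frac{y_j}W}+\frac{y_j}W\Big)A(\boldsymbol p(n)).$$
Since $y_j\le(j+5)(d+x)$ and $d+x\le W$, the coefficient is at most $C_0\sqrt{(d+x)/W}$. $\square$

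## APPENDIX C
## A SEQUENTIAL GUESSING PROBLEM

The notation introduced here is used only in Appendices C and D. Fix integers $L\ge2$ and $m\ge1$ and a bias $0<\tau\le1/2$. Put $h=\lceil4\ln L\rceil$, and call an element $a=(a_1,\dots,a_h)$ of $\{\pm1\}^h$ an *address*.

For each layer $k\in\{1,\dots,L\}$, row $i\in\{1,\dots,m\}$, and address $a$, draw an independent uniform sign $s_{ki}(a)$. Put $b_k=1$ for $k\le0$. For $k\ge1$, define
$$f_k(a)=\prod_{i=1}^ms_{ki}(a),\qquad a^k=(b_{k-1},\dots,b_{k-h}),\qquad b_k=f_k(a^k).$$

A *toss* of $(k,i,a)$ returns a fresh random sign with mean $\tau s_{ki}(a)$. At each step, a player uses past outcomes and private randomness to select a finite list of tosses, and then sees their outcomes. Given the past, the expected number of tosses in each layer must be at most $4m$ per step.

*Lemma 3:* There are absolute constants $c_3,C_3>0$ such that, if $m\ge C_3L$, a player who takes at most $c_3L\tau^{-2}\ln m$ steps guesses $b_L$ with probability at most $3/4$.

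*Proof:* Let $\mathcal H_n$ be the player's information before step $n$, where $n=0,1,\dots$. Put $\beta=0.55$ and $\mu=0.75$. The choice of $h$ ensures that
$$L\beta^h\le\mu^h,\qquad L\mu^h\le1. \tag{15}$$

*Step 1: Learning a product takes many tosses.* The likelihood factors over the signs, so they are independent given $\mathcal H_n$. The posterior log-odds $\ell_{ki}(a)$ of $s_{ki}(a)$ equal the sum of its observed outcomes multiplied by $\ln\frac{1+\tau}{1-\tau}\le3\tau$. Moreover,
$$E[f_k(a)\mid\mathcal H_n]=\prod_i\tanh(\ell_{ki}(a)/2).$$
Call $(k,a)$ *exposed at time $n$* if this product has exceeded $0.1$ in absolute value at some time up to $n$. If the pair is not exposed, each value of $f_k(a)$ has posterior probability at most $\beta$.

Let $T=\lceil\tau^{-2}(\ln m)/12\rceil$, and draw the outcome sequence of every triple $(k,i,a)$ in advance. Call a triple *tame* if its first $T$ partial sums are all at most $\tau T+4\sqrt T$ in absolute value. By Kolmogorov's inequality, each triple is tame with probability at least $15/16$, independently of the others.

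Let $\mathcal B$ be the event that some pair $(k,a)$ has more than $m/4$ rows that are not tame. For large $C_3$, Hoeffding's inequality gives
$$P(\mathcal B)\le L2^he^{-m/15}\le\mu^h/20. \tag{16}$$

For large $m$, a tame triple tossed at most $T$ times has $|\ell|\le3\tau^2T+12\tau\sqrt T\le\frac12\ln m$, and therefore $|\tanh(\ell/2)|\le1-m^{-1/2}$. Outside $\mathcal B$, a pair that has received fewer than $mT/2$ tosses has at least $m/4$ such rows. Its posterior mean is then at most $e^{-\sqrt m/4}\le0.1$ in absolute value. Thus, outside $\mathcal B$, every exposed pair has received at least $mT/2$ tosses.

*Step 2: Layers are rarely exposed ahead of schedule.* Put $n_0=\lfloor T/1120\rfloor$, which is at least $T/2240$ for large $m$. Let $X_k(n)$ be the event that $(k,a^k)$ is exposed at time $n$, and let
$$\Gamma_k(n)=\bigcap_{h<k'<k}X_{k'}\big(\min\{n,(k'-h)n_0\}\big)^c.$$
Both events are determined by $\mathcal H_n$ and the signs in layers below $k$. The event $\Gamma_k(n)$ decreases in both $k$ and $n$. We prove by induction on $k$ that
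$$P(X_k(n)\cap\Gamma_k(n))\le\mu^r/10\qquad\text{if }0\le r\le h\text{ and }0\le n\le(k-r)n_0. \tag{17}$$

Let $M_t(a)$ be the expected number of tosses of the pair $(k,a)$ at step $t$, given $\mathcal H_t$. Then $\sum_aM_t(a)\le4m$. Given $\mathcal H_t$, the selected list is independent of the signs. Step 1 and Markov's inequality therefore give
$$P(X_k(n)\cap\Gamma_k(n))\le P(\mathcal B)+\frac2{mT}\sum_{t<n}E\big[M_t(a^k)1_{\Gamma_k(t)}\big]. \tag{18}$$

We use the following estimate. Let $1\le l\le\min(h+1,k)$, and let $Q$ be an event determined by $\mathcal H_t$ and the layers up to $k-l$. Then
$$E\Big[M_t(a^k)\,1_Q\prod_{j=1}^{l-1}1_{X_{k-j}(t)^c}\Big]\le4m\beta^{l-1}P(Q). \tag{19}$$
To see this, fix $a$. The equality $a^k=a$ requires $b_{k-j}=a_j$ for $1\le j<l$. Conditional on $\mathcal H_t$ and the layers below $k-j$, this requirement has probability at most $\beta$ on the event $X_{k-j}(t)^c$. Integrate out layers $k-1,\dots,k-l+1$ in that order, and then sum over $a$ with weights $M_t(a)$. This proves (19).

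Each step $t<n$ satisfies $(k-u-1)n_0\le t<(k-u)n_0$ for exactly one integer $u$ with $r\le u\le k-1$. Put $g=\min(u,h)$. Split the expectation in (18) according to the least $l\in\{1,\dots,g\}$ for which $X_{k-l}(t)$ occurs.

- If there is no such $l$, apply (19) with $l=g+1$ and $Q$ the whole space. The contribution is at most $4m\beta^g$.
- If $u-l\ge h$, then $X_{k-l}(t)$ is incompatible with $\Gamma_k(t)$. The contribution is zero.
- If $u-l<h$, apply (19) with $Q=X_{k-l}(t)\cap\Gamma_{k-l}(t)$. By the induction hypothesis, the contribution is at most $4m\beta^{l-1}\mu^{u-l}/10$.

For $k=1$ only the first case arises, which starts the induction. Adding the contributions and using $\mu-\beta=0.2$, we get
$$E\big[M_t(a^k)1_{\Gamma_k(t)}\big]\le4m\big(\beta^h+\tfrac32\mu^u\big).$$
Each $u$ accounts for at most $n_0$ steps. By (15), the sum in (18) is thus at most
$$4mn_0(L\beta^h+6\mu^r)\le28mn_0\mu^r.$$
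With (16), the right side of (18) is at most $\mu^r/20+56(n_0/T)\mu^r\le\mu^r/10$. This proves (17).

*Step 3: The last sign.* Let $n=Ln_0$. If $\Gamma_L(n)$ fails, take the least $k>h$ for which $X_k((k-h)n_0)$ occurs. Then $\Gamma_k((k-h)n_0)$ holds. So (17) with $r=h$ gives
$$P(\Gamma_L(n)^c)\le L\mu^h/10\le0.1.$$
Using (17) with $k=L$ and $r=0$, we obtain $P(X_L(n))\le0.2$. Outside $X_L(n)$, any guess is correct with conditional probability at most $\beta$, given $\mathcal H_n$ and the earlier layers. The success probability is therefore at most $0.75$. Finally, $Ln_0\ge c_3L\tau^{-2}\ln m$ for an absolute $c_3>0$. $\square$

## APPENDIX D
## PROOF OF THEOREM 2

Let $\chi=2$ for part a) and $\chi=50\epsilon$ for part b). Put
$$\Delta=20\epsilon,\quad\tau=2\Delta,\quad\omega=e^{2\epsilon},\quad L=\Big\lfloor\frac R{6\chi}\Big\rfloor,\quad m=\Big\lfloor\frac K{10L^4}\Big\rfloor.$$
Then $L\ge2$ and $\tau\le1/2$. For large $C_2$, we also have $m\ge\max(C_3L,\sqrt K)$.

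With $h$ as in Appendix C, define $H_k=e^{(L+1-k)\chi}$ for $1-h\le k\le L$. Since $h\le2L$, these levels satisfy $\omega^2<H_k\le e^{R/2}$. We construct one network for each table of signs $s$.

*Step 1: The networks.* We first specify a function $\boldsymbol I^0$ by minima and maxima of *measurements*. A measurement is a positive constant or a nonzero linear function of the powers with nonnegative coefficients.

Each measurement, increased by a noise power $\nu>0$, is the mean received power on one branch. The same minima and maxima of these received powers define $\boldsymbol I$. Choose $\nu$ independent of $s$ and at most $\epsilon$ times the least value of any measurement on $\mathcal P$. Then $\boldsymbol I^0\le\boldsymbol I\le e^\epsilon\boldsymbol I^0$ on $\mathcal P$, so every $\epsilon$-optimal vector satisfies
$$\omega^{-1}\Pi(\boldsymbol I^0(\boldsymbol p))\le\boldsymbol p\le\omega\,\Pi(\boldsymbol I^0(\boldsymbol p)). \tag{20}$$

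There are three kinds of users.

*Cell users* are indexed by $v=(k,i,\sigma)$, with $1\le k\le L$, $1\le i\le m$, and $\sigma=\pm1$. Cell $v$ has power $x_v$ and interference
$$I^0_v=\max\{H_k^{-1},\min\{H_k,F_v\}\},$$
where $F_v$ is defined below. Put $g_v(a)=1+\Delta\sigma s_{ki}(a)$.

*Line users* are indexed by $(k,\sigma)$, with $1-h\le k\le L$, and have powers $y_{k,\sigma}$. For $k\le0$, their interference is the constant $H_k^\sigma$. For $k\ge1$, it is
$$I^0_{k,\sigma}=\max_{\sigma_1\cdots\sigma_m=\sigma}\ \min_ix_{(k,i,\sigma_i)}.$$

*Relay users* close the feedback loops. In part a), cell $v$ has one relay for each address $a$, with power $x_{v,a}$, and
$$I^0_{v,a}=\min\Big\{x_v,\ \min_{1\le l\le h}\max\{5^{-l}x_v,\ y_{k-l,a_l}\}\Big\},$$
$$F_v=\frac1Z\sum_ag_v(a)x_{v,a},\qquad Z=1+\sum_{l=1}^h2^{l-1}5^{-l}\le\frac43. \tag{21}$$
Here $F_v$ is a single measurement.

In part b), cell $v$ has a single relay, with power $x'_v$ and interference $x_v$. With $U_a=\min_{1\le l\le h}y_{k-l,a_l}$, put
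$$F_v=\max\Big\{\max_{a\ne a'}\min\{U_a,U_{a'}\},\ \max_a\min\{U_a,\ g_v(a)x'_v\}\Big\}. \tag{22}$$
Here each $g_v(a)x'_v$ is a separate measurement.

Since $2^h\le2L^3$, either construction has at most $2(L+h)+2mL(1+2^h)\le K$ users. Each user needs at most $\max(2m,2^h+2h+2)\le K$ branches. Fill the remaining users and branches with constants. The table $s$ enters only through the gains from relays to cells, so the functions $\Phi_i$ do not depend on it.

*Step 2: Every $\epsilon$-optimal vector reveals $b_L$.* We show by induction on $k$ that (20) implies
$$y_{k,b_k}\ge H_k/\omega^2,\qquad y_{k,-b_k}\le\omega^2/H_k. \tag{23}$$
This is immediate for $k\le0$. Assume it for the layers below $k$, and consider a cell $v=(k,i,\sigma)$. By (20), $(\omega H_k)^{-1}\le x_v\le\omega H_k$. We claim that
$$\omega^{-1}(1+\Delta\sigma\theta)\le F_v/x_v\le\omega(1+\Delta\sigma\theta) \tag{24}$$
for some $\theta$ with $1/2\le\theta\,s_{ki}(a^k)\le1$.

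In part a), $e^\chi\ge5\omega^3$. By (23), $y_{k-l,a_l}\ge x_v$ if $a_l=b_{k-l}$, and $y_{k-l,a_l}\le5^{-l}x_v$ otherwise. Let $l(a)$ be the largest index at which $a$ differs from $a^k$, with $l(a^k)=0$. Then
$$I^0_{v,a}=5^{-l(a)}x_v.$$
This value lies between $1/H_{k-h}$ and $x_v$, so it is not clipped in (20). Exactly $2^{l-1}$ addresses have $l(a)=l\ge1$. The weights $5^{-l(a)}/Z$ therefore sum to one and give weight at least $3/4$ to $a^k$. Hence (24) holds with $\theta=Z^{-1}\sum_a5^{-l(a)}s_{ki}(a)$.

In part b), (20) gives $\omega^{-1}\le x'_v/x_v\le\omega$. By (23), $U_{a^k}\ge e^\chi H_k/\omega^2$, while every other $U_a$ is at most $\omega^2e^{-\chi}/H_k$. Since $e^\chi\ge\omega^4/(1-\Delta)$, the value $g_v(a^k)x'_v$ lies between these two bounds. So $F_v=g_v(a^k)x'_v$, and (24) holds with $\theta=s_{ki}(a^k)$.

Now $1+\Delta/2\ge\omega^3$ and $1-\Delta/2\le\omega^{-3}$. If $\sigma=s_{ki}(a^k)$, then (24) gives $F_v\ge\omega^2x_v$, and (20) gives
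$$x_v\ge\omega^{-1}\min\{H_k,\omega^2x_v\}.$$
This forces $x_v\ge H_k/\omega$. If $\sigma=-s_{ki}(a^k)$, the symmetric argument forces $x_v\le\omega/H_k$.

It follows that $\min_ix_{(k,i,\sigma_i)}$ is at least $H_k/\omega$ when $\sigma_i=s_{ki}(a^k)$ for all $i$, and at most $\omega/H_k$ otherwise. The product of the signs $s_{ki}(a^k)$ is $b_k$, so applying (20) to the two line users proves (23). In particular, $y_{L,b_L}>1>y_{L,-b_L}$.

*Step 3: The player can simulate the observations.* Consider an exponential variable with mean
$$Y_0\Big(1+\Delta\sum_aw_as_{ki}(a)\Big), \tag{25}$$
where $Y_0>0$ and the $w_a$ are known and $\sum_a|w_a|\le1$. The player of Appendix C can generate it exactly, using at most two tosses on average.

To do so, write $\phi=\sum_aw_as_{ki}(a)$ and form a coin as follows. With probability $|w_a|$, toss $(k,i,a)$ and multiply the outcome by the sign of $w_a$. With the remaining probability, use a fair sign. This coin shows $+1$ with probability $(1+\tau\phi)/2$.

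Flip the coin $J$ times, where $J$ is geometric on $\{0,1,\dots\}$ with mean two. The number $J'$ of positive outcomes is geometric on the same set, with mean $1+\tau\phi$. A sum of $1+J'$ independent exponential variables of mean $Y_0/2$ is then exponential with mean $Y_0(1+\tau\phi/2)$, which is (25).

In part a), only the $2m$ branches $F_v$ in each layer depend on $s$. At any transmitted vector $\boldsymbol q\ge\boldsymbol 0$, their mean powers have the form (25), with
$$Y_0=\nu+Z^{-1}\sum_aq_{v,a},\qquad w_a=\frac{\sigma q_{v,a}}{ZY_0}.$$
A sample in a Rayleigh network has an exponential squared norm and an independent uniform direction, so the player can generate it.

In part b), only the $2m$ cell interferences in each layer depend on $s$. At the transmitted vector, let $a^*$ maximize $U_a$. The player knows $a^*$. In the second maximum in (22), the terms with $a\ne a^*$ are dominated by the first maximum, and this remains true after $\nu$ is added to every measurement. Hence $I_v$ depends on $s$ only through $s_{ki}(a^*)$. Its two possible values are known, and their ratio is at most $(1+\Delta)/(1-\Delta)$. Thus $I_v$ has the form (25), with $Y_0$ the average of the two values and at most one nonzero weight. So the player can generate (11).

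In either case, one symbol is simulated in one step, with at most $4m$ expected tosses per layer. By Step 2, a PC algorithm that succeeds with probability $4/5$ on every network of the family yields a player who guesses $b_L$ with probability at least $4/5$. Lemma 3 then gives
$$N>c_3L\tau^{-2}\ln m.$$
Substituting $L\ge R/(12\chi)$, $\tau=40\epsilon$, and $\ln m\ge\frac12\ln K$ proves both parts. $\square$
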